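# Adaptive Minimax Estimation in Polynomial Time for Tournaments and Graphs under Monotonicity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tournament or a random graph on $n$ vertices is governed by a probability matrix that is monotone in both indices under an unknown ordering. Each pair is observed at most once, with probability $p$. Chatterjee and Mukherjee bounded, matrix by matrix, the risk of sorting by row sums and then projecting. We change the sorting step and obtain a polynomial time estimator whose risk bound is never of larger order than theirs, and is often smaller by a power of $n$. Up to logarithms, it attains the minimax rate $1/(np)$ simultaneously over Hölder matrices of every order $\alpha\ge1/2$, block matrices with up to $n^{2/5}$ blocks, and Bradley–Terry and $\beta$ models with an unknown unimodal link and arbitrary weights. We also show that the slower Hölder rates of Chatterjee and Mukherjee are tight for their estimator.

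## 1 Introduction

We treat two estimation problems together.

- In a tournament, team $i$ beats team $j$ with probability $\theta_{ij}=1-\theta_{ji}$. Under strong stochastic transitivity there is an unknown ranking in which a better team has at least as good a chance against every opponent.
- In a random graph, vertices $i$ and $j$ are joined with probability $\theta_{ij}=\theta_{ji}$. There is an unknown ranking in which a more popular vertex is at least as likely to be joined to any given vertex.

Each pair is observed with an unknown probability $p$, and all pairs are independent. The goal is to estimate $\theta$.

The tournament problem was posed by Chatterjee (2015). Its minimax rate is $1/(np)$ up to logarithms (Shah et al., 2017), but the estimator that attains it searches over all rankings. Chatterjee and Mukherjee (2019), henceforth CM, sort by row sums instead; see also Shah et al. (2019). The main theorem of CM bounds the risk in terms of $\theta$. Up to logarithms it gives $(np)^{-1/2}$ in general, $(np)^{-3/4}$ for Lipschitz matrices, and $k/(np)$ for matrices with $k$ blocks.

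Under related sampling schemes, the worst case rate in polynomial time was later reduced to $(np)^{-3/4}$ (Mao et al., 2020) and then to $(np)^{-5/6}$ (Liu and Moitra, 2020; Pilliat et al., 2024). Graf et al. (2024) reach the minimax rate for matrices with boundedly many values. None of these results gives the minimax rate for Lipschitz matrices, or for a number of blocks growing as a power of $n$. We strengthen the theorem of CM so that it does.

### 1.1 Formal setup

Write $\theta_i$ for row $i$ of $\theta$. Inequalities between vectors are coordinatewise. Let $\mathcal T$ consist of the matrices $\theta\in[0,1]^{n\times n}$ with $\theta_1\le\dots\le\theta_n$ and $\theta_{ij}+\theta_{ji}=1$. Define $\mathcal G$ likewise, with $\theta_{ij}=\theta_{ji}$. The parameter space $\Theta$ is obtained from $\mathcal T$ or from $\mathcal G$ by permuting rows and columns together. All results hold in both cases. The loss is $n^{-2}\|\hat\theta-\theta\|^2$, in the Frobenius norm.

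CM set the unobserved diagonal to zero. We fill it in monotonically: $\theta_{ii}=1/2$ for tournaments, and $\theta_{ii}$ lies between $\theta_{i-1,i}$ and $\theta_{i+1,i}$ for graphs. This changes the loss by at most $1/n$.

### 1.2 The estimator

Let $y$ be the matrix of outcomes, with zeros at missing and diagonal entries, and let $\hat p$ be the fraction of pairs observed. If $\hat p=0$, return the constant $1/2$. Otherwise put
$$\lambda=\lceil\log n\rceil^3,\qquad p_0=\min(1,2\hat p),\qquad z=y/p_0 .$$
The estimator collects declarations $i\prec j$, each asserting that $i$ ranks below $j$.

**(a) Row sums.** Let $r_i$ be the $i$th row sum, with missing outcomes counted as $1/2$. Declare $i\prec j$ if $r_j-r_i>2\sqrt{n\hat p\log n}$.

**(b) Runs and rounds.** Give the vertices independent uniform colours from a set of $\lambda+2$ colours. Make one *run* for each pair of colours. In it, list the colour classes as $V_1,\dots,V_{\lambda+2}$ with the chosen two last, and put $U_t=\bigcup_{u>t}V_u$.

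A run has rounds $t=1,\dots,\lambda$. A *test* in round $t$ is a vector $\beta\ge0$ supported on $V_t$, with $\|\beta\|^2\le p_0$ and $\|\beta\|_\infty\le p_0$. It declares $i\prec j$ for all $i,j\in U_t$ such that $\langle\beta,z_j-z_i\rangle>2\lambda$. The declarations from earlier rounds of the run give each $j\in U_{t-1}$ a *bracket*
$$\big[\,1+\#\{i\in U_{t-1}:i\prec j\},\ \ |U_{t-1}|-\#\{i\in U_{t-1}:j\prec i\}\,\big].$$
Round $t$ performs the tests in (c) and (d).

**(c) Interval tests.** For each interval $D\subset[n]$ with $p_0|D|\ge1$, take $\beta$ to be $\sqrt{p_0/|D|}$ times the indicator of the vertices of $V_t$ whose brackets lie in $D$.

**(d) Cell tests.** A *grid* of mesh $M$ partitions $\mathbb Z$ into intervals of length $M$, one of which starts at $0$ or at $M/2$. Do the following for every power of two $h\in[1/n,1]$ and every pair of grids whose meshes $M,M'\in[2,n^2]$ are powers of two.

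A *row cell* consists of the vertices of $U_t$ whose brackets lie in one interval of the first grid. *Column cells* are formed in the same way from $V_t$ and the second grid. Drop cells with fewer than $\lambda^7/(p_0h)$ vertices. From each column cell $D$, draw at random disjoint parts $D_0,\dots,D_{\lambda^5}$ of size $n_D=\lfloor |D|/(\lambda^5+1)\rfloor$.

Number the remaining cells in grid order, reversing the column cells for tournaments. Let $\bar z_{uv}$ be the average of $z$ over row cell $u$ and part $0$ of column cell $v$. Call $(u,v)$ *active* if it is on the border of this array, or if $\bar z_{u+1,v+1}-\bar z_{u-1,v-1}\ge h/2$.

For a row cell $G$ with $d\ge1$ active column cells, form the *copies*
$$X_j^c=\Big(\sqrt{p_0/M'}\sum_{k\in D_c}z_{jk}\Big)_{D\text{ active}}\in\mathbb R^d,\qquad j\in G,\quad 1\le c\le\lambda^5 .$$
For a unit vector $w\ge0$ we have $\langle w,X_j^c\rangle=\langle\beta,z_j\rangle$ for a test $\beta$, which we denote by $(w,c)$. Apply to $G$ the routine of Section 5.2, which selects and performs tests of this form.

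**(e) Sorting and projecting.** List the vertices as $\hat\sigma(1),\dots,\hat\sigma(n)$ consistently with all declarations, or arbitrarily if there is a cycle. Sort $y/\hat p$ by $\hat\sigma$, project onto $\mathcal T$ or $\mathcal G$, and undo the sorting. The result is $\hat\theta$.

The estimator has no tuning parameters. It uses polynomially many arithmetic operations and eigendecompositions of polynomial size, followed by one isotonic projection.

## 2 Main result

**Definition 2.1.** The functional of CM, computed with the diagonal of $\theta$ set to zero and with $R_i=\sum_k\theta_{ik}$, is
$$Q(p,\theta)=\sum_i\ \max_{j:\ p|R_j-R_i|\le4\sqrt{np\log n}}\ p^2\|\theta_j-\theta_i\|^2 .$$

**Definition 2.2.** Sort $\theta$ so that it lies in $\mathcal T$ or $\mathcal G$. Let $H(r,s)$ be the maximum of $\sum_{i\in A}\sum_{k\in K}(\theta_{i+s,k}-\theta_{ik})^2$ over sets $A\subset[n-s]$ and $K\subset[n]$ of size at most $r$. Put
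$$W(p,\theta)=\max_{r,s\in[n]}\ \min\Big\{\frac{p\,H(r,s)}{n},\ \Big(\frac{n^2}{r^2s}\Big)^{1/3}\Big\}.$$
Let $\kappa(\theta)$ be the least positive integer such that every set $\{k:\theta_{jk}-\theta_{ik}\ge h\}$ with $i<j$ is a union of at most $\kappa(\theta)$ intervals. Let $b(\theta)$ be the smallest multiplicity of a row of $\theta$. Set
$$\Gamma(p,\theta)=\min\big\{W(p,\theta),\ \kappa(\theta),\ n^{3/5}/b(\theta)\big\}.$$

Throughout, $C$ and $c$ denote positive universal constants.

**Theorem 2.1.** For all $n\ge3$, $p\in(0,1]$ and $\theta\in\Theta$,
$$\frac1{n^2}\mathbb E\|\hat\theta-\theta\|^2\le C\left[\frac{(\log n)^2}{np}+\min\left\{\frac{Q(p,\theta)}{n^2p^2},\ \frac{(\log n)^C\,(1+\Gamma(p,\theta))}{np}\right\}\right].$$

**Remark 2.1.** Keeping only the first entry of the minimum gives exactly the bound in Theorem 2.1 of CM. The functional $Q$ charges for rows whose sums are hard to distinguish. The functional $W$ charges only for large differences that are concentrated on few rows and few columns at once.

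For $\Theta'\subset\Theta$, write $\mathcal R(\Theta')=\sup_{\theta\in\Theta'}n^{-2}\mathbb E\|\hat\theta-\theta\|^2$. We write $x\lesssim y$ for $x\le C(\log n)^Cy$.

### 2.1 Adaptive risk bounds

#### 2.1.1 Block matrices

Let $\Theta^{(k)}\subset\Theta$ consist of the permuted $k\times k$ block matrices with blocks of equal size.

**Corollary 2.1.** We have $\mathcal R(\Theta^{(k)})\lesssim(1+k/n^{2/5})/(np)$.

The rate is thus $1/(np)$, up to logarithms, for all $k\le n^{2/5}$. The bounds of CM and of Pilliat et al. (2024) together give $\min\{k,(np)^{1/6}\}/(np)$.

#### 2.1.2 Generalized Bradley–Terry and $\beta$ models

Let $\Theta_{\rm uni}\subset\Theta$ consist of the tournaments $\theta_{ij}=F(w_i-w_j)$, or of the graphs $\theta_{ij}=F(w_i+w_j)$. Here $w\in\mathbb R^n$ is arbitrary, and $F$ is any distribution function with a unimodal density $f$, symmetric in the tournament case.

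**Corollary 2.2.** We have $\mathcal R(\Theta_{\rm uni})\lesssim1/(np)$.

The corresponding bound of CM does not need unimodality. However, it carries the factor $(\sup f/\inf f)^2$, taken over the range of the arguments of $F$. For the logistic link this factor grows exponentially with the range of the weights.

#### 2.1.3 Smooth matrices

For $0\le\alpha\le1$, let $\Theta(\alpha,L)\subset\Theta$ consist of the matrices whose sorted version satisfies $|\theta_{ik}-\theta_{jk}|\le L(|i-j|/n)^\alpha$ for all $i\ne j$ and all $k$.

**Corollary 2.3.** If $\alpha\ge1/2$, then
$$\mathcal R(\Theta(\alpha,L))\lesssim\frac{1+\sqrt L}{np}.$$
If $\alpha\le1/2$, then
$$\mathcal R(\Theta(\alpha,L))\lesssim\frac1{np}\Big[1+\big(L^4p^2(np)^{1-2\alpha}\big)^{1/(9-2\alpha)}\Big].$$

CM obtain the rate $(np)^{-(2\alpha+1)/(2\alpha+2)}$ and ask whether it is tight for their estimator. For fixed $L$, Corollary 2.3 improves on that rate, and on $(np)^{-5/6}$, at every $\alpha$. This includes $\Theta(0,1)=\Theta$, where the bound is at most $(np)^{-8/9}$ up to logarithms when $np\ge1$.

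The next theorem shows that $1/(np)$ is optimal on the classes above, and answers the question of CM.

**Theorem 2.2.** Suppose that $np\ge C$.

(a) Every estimator has maximum risk at least $c/(np)$ over each of $\Theta(\alpha,1)$, $\Theta_{\rm uni}$ and $\Theta^{(k)}$, where $k\ge2$ divides $n$.

(b) For $0<\alpha\le1$, the estimator of CM has maximum risk at least $c\,(np)^{-(2\alpha+1)/(2\alpha+2)}$ over $\Theta(\alpha,1)$.

### 2.2 Main contribution

To our knowledge, Corollaries 2.1 and 2.3 give the first polynomial time estimator that is minimax up to logarithms for polynomially many blocks, or for a Hölder class with no lower bound on the increments.

Several ingredients are borrowed. Comparing rows by sums over estimated blocks of columns is due to Mao et al. (2020), and repeated refinement of rank estimates is used by Mao et al. (2018). Liu and Moitra (2020) and Pilliat et al. (2024) select columns by looking at neighbouring rows and then weight them spectrally. The last assertion of Lemma 5.1 is a version of the fact behind their spectral step. Compressing high tensor powers by successive projections is an idea of Li and Liu (2022), developed for well separated mixtures.

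The proof adds two things. First, it decomposes the sorting error into pieces, each of which can be attacked from its rows or from its columns, and always chooses the more favourable side. Second, it gives a tensor routine that separates a small group of rows from a monotone continuum of other rows, even when the group does not show up in the leading eigenvector.

### 2.3 Scope of future work

We do not know whether the thresholds $\alpha=1/2$ and $k=n^{2/5}$ are the best possible in polynomial time, and we do not obtain the minimax rate over all of $\Theta$. The power of $\log n$ and the degree of the running time are large. A practical estimator with the same adaptivity would be of interest.

## 3 Proof of corollaries

**Proof of Corollary 2.1.** Here $b(\theta)\ge n/k$. ∎

**Proof of Corollary 2.2.** Let $x_0$ be a mode of $f$ and let $\delta>0$. The function $f(x+\delta)-f(x)$ is nonnegative for $x<x_0-\delta$, nonincreasing on $(x_0-\delta,x_0)$, and nonpositive for $x>x_0$. Hence $F(x+\delta)-F(x)$ is unimodal in $x$, and $\kappa(\theta)=1$. ∎

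**Proof of Corollary 2.3.** The classes shrink as $\alpha$ grows, so it suffices to take $\alpha\le1/2$. Each difference $\theta_{i+s,k}-\theta_{ik}$ is at most $L(s/n)^\alpha$, and for fixed $k$ these differences sum to at most $s$. Therefore
$$H(r,s)\le\min\{r^2L^2(s/n)^{2\alpha},\ rsL(s/n)^\alpha\}.$$
If $(r,s)$ attains $W>0$, then $r^2\le n^2/(sW^3)$. Substituting this in $W\le pH(r,s)/n$ gives
$$W^4\le pL^2(n/s)^{1-2\alpha},\qquad W^5\le np^2L^2(s/n)^{1+2\alpha}.$$
Raise these to the powers $1+2\alpha$ and $1-2\alpha$ and multiply. The result is $W^{9-2\alpha}\le L^4p^2(np)^{1-2\alpha}$. ∎

## 4 Proof of Theorem 2.1

The loss is at most $1$, so we may assume that $n$ is large and that $np\ge(\log n)^2$. We name the vertices by their true ranks.

An event holds with *overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-c\lambda}$. We intersect polynomially many such events without comment. By Bernstein's inequality, a sum of independent centred variables, each bounded by $1$ and with total variance at most $1$, has absolute value at most $\lambda$ w.o.p.

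### 4.1 Step 1: reduction to the sorting error

With probability at least $1-C/n$ we have $|\hat p/p-1|\le C/\sqrt n$, and we work on this event. Put $\mathcal L=\sum_i\|\theta_{\hat\sigma(i)}-\theta_i\|^2$. The following lemma is proved in the appendix.

**Lemma 4.1.** With probability at least $1-C/n$, we have $\|\hat\theta-\theta\|^2\le C\mathcal L+Cn(\log n)^2/p$.

If the declarations have no cycle, then for every $i$,
$$\text{there are }i'\le\min(i,\hat\sigma(i))\text{ and }j'\ge\max(i,\hat\sigma(i))\text{ such that }i'\prec j'\text{ is not declared.}\tag{4.1}$$
Indeed, if $\hat\sigma(i)>i$, then some $i'\le i$ is listed after $j'=\hat\sigma(i)$. The case $\hat\sigma(i)<i$ is symmetric.

### 4.2 Step 2: correctness of the declarations, and the bound by $Q$

Each summand of $r_i$ has variance at most $p/4$. By Bernstein's inequality, all the $|r_i-\mathbb Er_i|$ are at most $(1-1/\log n)\sqrt{np\log n}$, except with probability
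$$2n\exp\Big(-\frac{2\log n-4}{1+\frac43\sqrt{\log n/(np)}}\Big).$$
This is $O(1/n)$ if $np\ge(\log n)^3$, and $n^{-1+o(1)}$ otherwise. In both cases it is $O((\log n)^2/(np))$.

Outside this event, the declarations in (a) are correct, and an undeclared pair $i'\le j'$ has $0\le p(R_{j'}-R_{i'})\le4\sqrt{np\log n}$. We show next that the other declarations are also correct. Then (4.1) gives $\mathcal L\le Q(p,\theta)/p^2+2n$, which proves the first half of the theorem.

Fix one of the at most $n^2$ possible values of $p_0$ in $[p,4p]$, and run (b)–(d) with that value. The off-diagonal entries of $z$ lie in $[0,1/p_0]$ and have means $\gamma\theta_{ij}$, where $\gamma=p/p_0\in[1/4,1]$. From now on we use only that the mean matrix has entries in $[0,1]$, is monotone in both indices, and satisfies
$$|\theta_{ik}-\theta_{jk}|=|\theta_{ki}-\theta_{kj}|.\tag{4.2}$$
Also $\Gamma(p_0,\gamma\theta)\le\Gamma(p,\theta)$. By a union bound over $p_0$, we may therefore write $(p,\theta)$ for $(p_0,\gamma\theta)$.

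Different rounds of a run use different pairs of vertices, and each test is chosen independently of the entries to which it is applied. So w.o.p. $|\langle\beta,z_j-\theta_j\rangle|\le\lambda$ for all tests and all $j\in U_t$. Hence every declaration is correct, and each bracket contains the rank of its vertex within $U_{t-1}$. In particular, the cells of a grid are ordered by true rank, and their sizes are at most the mesh.

It remains to show that w.o.p.
$$\mathcal L\lesssim\frac np(1+\Gamma).\tag{4.3}$$

Let $\eta=1/(\lambda+2)$. By Chernoff's bound, w.o.p. every colour class $V$ and every interval $K$ satisfy
$$\sum_{k\in K\cap V}f_k\ge\frac\eta2\sum_{k\in K}f_k\qquad\text{whenever }\sum_{k\in K}f_k\ge\lambda^2,\tag{4.4}$$
both for $f\equiv1$ and for all $f=\theta_j-\theta_i$ with $i<j$.

### 4.3 Step 3: a potential

Fix a run. For an interval $K\subset[n]$ put $\Delta_K=\theta_{\max K}-\theta_{\min K}$. A test *cuts* $K$ if $\langle\beta,\Delta_K\rangle>4\lambda$. It then declares $i\prec j$ for all $i\le\min K$ and $j\ge\max K$ in $U_t$. An interval is *uncut* if no test performed so far cuts it. Subintervals of uncut intervals are uncut.

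A *dyadic interval* has the form $\{(l-1)s+1,\dots,ls\}$ with $s$ a power of two. For odd $u$, let $uI$ be the interval concentric with $I$ and $u$ times as long. If $3I\subset[n]$, let $g_I$ be the average of the rows in the right third of $3I$ minus the average of the rows in the left third. By monotonicity and telescoping,
$$\theta_{\max I+1}-\theta_{\min I}\le g_I\le\Delta_{3I},\qquad\sum_{|I|=s}g_I\le2,\qquad\sum_{I\subset I^*,\,|I|=s}g_I\le2g_{I^*}.\tag{4.5}$$
As a function of the column index, $g_I$ has total variation at most $2$.

Call a dyadic interval $I$ *open* if $5I\subset[n]$ and $5I$ is uncut. Define
$$\Psi=\sum_{I\text{ open}}|I|\,\|g_I\|^2,$$
and let $\Psi_t$ be its value at the start of round $t$. We claim that
$$\mathcal L\le C\log n\sum_{\text{runs}}(\Psi_{\lambda+1}+n).\tag{4.6}$$

By (4.1), the interval $K$ with endpoints $i$ and $\hat\sigma(i)$ stays uncut in a run whose last two classes contain $i'$ and $j'$. The maximal dyadic $I$ with $5I\subset K$ cover $K$, apart from two points at each end. Each such $I$ lies within $C|I|$ of an endpoint. So there are $O(\log n)$ of them, and a given $I$ arises for $O(|I|)$ values of $i$. A given leftover point arises for $O(1)$ values of $i$, and $\sum_x\|\theta_{x+1}-\theta_x\|^2\le n$. Now (4.5) and Cauchy–Schwarz give (4.6).

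An open interval is *deep* if it lies in an open interval at least $\lambda$ times as long, and *shallow* otherwise. By the last inequality in (4.5), the dyadic subintervals of length $s$ of an open $I^*$ contribute at most $4s\|g_{I^*}\|^2$ to $\Psi$. Thus
$$\Psi\le5\sum_{I\text{ maximal open}}|I|\,\|g_I\|^2\le5n^2,\qquad\sum_{I\text{ deep}}|I|\,\|g_I\|^2\le\frac{8\Psi}\lambda .\tag{4.7}$$
An interval $I$ that lies inside an uncut interval, at distance at least $6\lambda|I|$ from both ends, is deep.

The *width* of an open $I$ is the least power of two that bounds the lengths of all uncut intervals meeting $701I$. It lies between $5|I|$ and $2n$.

**Lemma 4.2.** An interval of length $m$ meets $O(\lambda)$ shallow intervals of length $s$ and width $m$. In particular, there are $\lesssim n/m$ such intervals in all.

*Proof.* We may assume $m\ge C\lambda s$. For such an interval $I$, some uncut interval longer than $m/2$ meets $701I$. On one side of $I$ it covers all points at distances between $351s$ and $m/5$. On that side, no shallow interval of length $s$ is at a distance between $7\lambda s$ and $m/6$ from $I$. So a window of length $m/6$ contains $O(\lambda)$ intervals $I$ for which that side is the right one, and likewise for the left. ∎

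### 4.4 Step 4: the effect of one round

For a row cell $G$ in (d) and $j\in G$, define
$$\mu_j=\Big(\sqrt{p/M'}\,\frac{n_D}{|D|}\sum_{k\in D}\theta_{jk}\Big)_{D\text{ active}},\qquad\zeta=4\lambda^2\sqrt{p/M'}\le1 .$$
The following guarantee for the routine is proved in the appendix.

**Proposition 4.1.** There is a universal constant $C_0$ with the following property. Suppose $|G|\le m$, and put
$$\Lambda=\sqrt{md}+d+m\zeta+\min\{m^{2/3},\,m^{3/5}d^{2/5}\}.$$
Let $G_-,G_+\subset G$ be fixed before the round, with at least $s$ elements each and $\max G_-<\min G_+$. Put $a=\min_{i\in G_-,\,j\in G_+}\|\mu_j-\mu_i\|^2$. Then w.o.p., if $a\ge\lambda^{C_0}$ and $sa\ge\lambda^{C_0}\Lambda$, the routine cuts $[\min G_-,\max G_+]$.

From here on, the words uncut, open, shallow and width refer to the start of round $t$. An open interval *survives* if it is still open after that round.

**Lemma 4.3.** The following holds w.o.p. Let $\mathcal I$ be a family of surviving shallow intervals of length $s$ and width $m$. Let $s'\le m'\le1024n$ be powers of two, and suppose $ph\min(s,s')\ge\lambda^{10}$. Suppose each $I\in\mathcal I$ has $N_I\ge1$ *witnesses*. These are distinct dyadic intervals of length $s'$, on each of which $g_I$ averages at least $h$, and which meet no uncut interval longer than $m'$. Put
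$$a_I=\frac{pN_Is'^2h^2}{m'},\qquad\chi=\frac1{h\min(m,m')}.$$
Then $a_I\lesssim\kappa(\theta)$ for every $I\in\mathcal I$, and
$$\frac1n\sum_{I\in\mathcal I}sa_I\lesssim\frac sm+\sqrt\chi+\chi+\min\Big\{m^{-1/3},\Big(\frac n{mm'}\Big)^{2/5}\Big\}.\tag{4.8}$$

*Proof.* Each witness contains a point where $\Delta_{3I}\ge h$. At least $N_I/\kappa$ of these points lie in one interval of the set $\{\Delta_{3I}\ge h\}$. Let $K$ be the smallest interval containing the corresponding witnesses. Then $|K|\ge s'\max(1,N_I/\kappa)$, and $\Delta_{3I}$ averages at least $h$ on $K$.

The endpoints of $K$ lie in no uncut interval longer than $m'$. Hence the brackets of $K\cap V_t$ lie in an interval $D$ with $|D|\le|K|+2m'$, and $p|D|\ge1$ by (4.4). The interval test for $D$ does not cut $5I$, so (4.4) gives
$$\frac{ph^2|K|^2}{|K|+2m'}\lesssim1 .$$
Since $|K|/(|K|+2m')\ge s'/(3m')$, we obtain $a_I\lesssim\kappa$.

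For (4.8), use the cell tests with $M=8m$, $M'=8m'$ and threshold parameter $h_0\in(\eta h/4,\eta h/2]$. The brackets of $5I\cap U_t$ lie in an interval of length at most $3m$. So these vertices lie in a single row cell $G$ for one of the two row grids. Similarly, for one of the two column grids, at least half of the witnesses $B$ of $I$ have $B\cap V_t$ inside a single column cell. By (4.4), none of these cells is dropped.

Each $\bar z_{uv}$ averages at least $\lambda^8/(ph_0)^2$ entries, so w.o.p. it is within $h_0/8$ of its mean. By (4.4), each witness contains some $k\in V_t$ with $\Delta_{3I}(k)\ge h_0$. By monotonicity, the column cells just found are therefore active for $G$.

Conversely, an active interior pair has $\mathbb E\bar z_{u+1,v+1}-\mathbb E\bar z_{u-1,v-1}\ge h_0/4$. These differences sum to at most $2$ along each diagonal of the array. So the number of active pairs is $\lesssim(n/m+n/m')/h\lesssim n\chi$. By (4.4), the true ranks in a row cell span an interval of length $\lesssim m$. Lemma 4.2 then shows that each row cell serves $\lesssim1$ members of $\mathcal I$. Writing $d_I$ for the number of active column cells in the configuration chosen for $I$, we get
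$$\sum_Id_I\lesssim n\chi,\qquad d_I\lesssim n/m',\qquad|\mathcal I|\lesssim n/m.\tag{4.9}$$

Let $G_-$ and $G_+$ be the vertices of $U_t$ in the first and last fifths of $5I$. Each has at least $\eta s/2$ elements. For $i\in G_-$ and $j\in G_+$ we have $\theta_j-\theta_i\ge\Delta_{3I}$, so (4.4) gives $\|\mu_j-\mu_i\|^2\gtrsim a_I$. Since $I$ survives, Proposition 4.1 forces
$$sa_I\lesssim s+\sqrt{md_I}+d_I+m\sqrt{p/m'}+\min\{m^{2/3},m^{3/5}d_I^{2/5}\}.$$
Sum over $I$, using (4.9), Cauchy–Schwarz and $p/m'\le\chi$. ∎

### 4.5 Step 5: decomposing the potential

Let $I$ be a maximal open interval and let $h\le1$ be a power of two. For each maximal interval $S$ of $\{g_I\ge h/2\}$, let $S'$ be the smallest interval containing $S\cap\{g_I\ge h\}$. If $|S'|\ge|S|/8$, call $(I,h,S')$ a *piece*, of *mass* $|I||S'|h^2$. The bound on total variation shows that there are at most $3/h$ pieces for given $I$ and $h$.

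Put $\Sigma_I=\sum_hh^2|\{g_I\ge h\}|$, so that $\|g_I\|^2/4\le\Sigma_I\le2\|g_I\|^2$. The intervals $S$ that yield no piece contribute at most $\sum_hh^2|\{g_I\ge h/2\}|/8\le\Sigma_I/2$ to this sum. By (4.7),
$$\Psi_t\le40\times(\text{total mass of the pieces}).$$
Also, the pieces with a given $I$ have total mass at most $C|I|\|g_I\|^2$.

**Small pieces.** Discard the pieces with $h<1/n$, with $ph|S'|\le\lambda^{11}$, or with $ph|I|\le\lambda^{11}$. Their total mass is $\lesssim n/p$. For the second kind, use the bound $3/h$ and $\sum|I|\le n$. For the third, use $h\sum|S'|\le2\sum_kg_I(k)$ for each $I$ and $h$, together with (4.5).

For each remaining piece, choose a power of two $s'\in(|S'|/40,|S'|/20]$. Let $B$ be the dyadic interval of length $s'$ containing the midpoint of $S'$. Then $g_I\ge h/2$ on $B$. Call the piece *plain* if $B$ meets no uncut interval longer than $1024s'$, and in that case set $m'=1024s'$. Otherwise call it a *corner*.

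**Partners of corners.** For a corner, some uncut interval $K$ meets $B$ and extends at least $500s'$ beyond it on one side, say the right. Let $x=\max S'$ and $x'=\max S+1$. Then $\max B+8s'\le x<x'\le\max B+320s'$. So the at most $322$ dyadic intervals $J$ of length $s'$ that meet $[x,x']$ satisfy $5J\subset K$, and are open. By (4.2) and (4.5),
$$\frac h2<g_I(x)-g_I(x')\le\frac1{|I|}\sum_{i\in3I}|\theta_{ix}-\theta_{ix'}|\le\sum_J\frac1{|I|}\sum_{i\in3I}g_J(i).$$
Hence, for one of these $J$, the vector $g_J$ averages at least $h/2000$ on $3I$. Call this $J$ the *partner* of the corner, and let $m'$ be its width. Since $B\subset701J$, the interval $B$ meets no uncut interval longer than $m'$.

For given $I$, $J$ and $h$ there are $O(1)$ corners, because their intervals $S'$ are disjoint and meet $701J$. Each point lies in $O(\log n)$ of the intervals $3I$. Summing a geometric series in $h$, we find that the corners with partner $J$ have total mass at most
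$$C|J|\sum_I\sum_{i\in3I}g_J(i)^2\le C\log n\,|J|\,\|g_J\|^2 .$$

Call a remaining piece *stuck* if $I$ survives and, in the case of a corner, its partner is shallow and survives. The bounds above and (4.7) show that the remaining pieces which are not stuck have total mass at most
$$C\log n\,\big(\Psi_t-\Psi_{t+1}+\Psi_t/\lambda\big).$$
Step 6 shows that the stuck pieces have total mass $\lesssim n(1+\Gamma)/p$. It follows that
$$\Psi_t\le C\log n\,(\Psi_t-\Psi_{t+1})+R,\qquad\text{where }R=\lambda^Cn(1+\Gamma)/p .$$
So, as long as $\Psi_t>2R$, a round multiplies $\Psi$ by at most $1-c/\log n$. Since $\Psi_1\le5n^2$, we get $\Psi_{\lambda+1}\le2R$. With (4.6) this proves (4.3).

### 4.6 Step 6: the stuck pieces

Group the stuck pieces by their type and by $(h,s,m,s',m')$, where $s$ and $m$ are the length and width of $I$. There are $O((\log n)^5)$ groups. Fix a group with $N$ pieces and put
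$$\ell=\frac{pNss'h^2}n .$$
The mass of the group is at most $40n\ell/p$. We must show that $\ell\lesssim1+\Gamma$, and we may assume $\ell\ge1$.

By Lemma 4.2, $\lesssim n/m$ intervals $I$ occur in the group, each in at most $3/h$ pieces. Also $\lesssim n/m'$ intervals $B$ occur. This is immediate for plain pieces, and for corners it follows from Lemma 4.2 applied to the partners. By (4.5), each $B$ occurs in at most $4/h$ pieces. Thus
$$N\lesssim\frac n{h\max(m,m')},\qquad\ell\lesssim ph\,\frac sm\,\frac{s'}{m'}\min(m,m').\tag{4.10}$$

Lemma 4.3 applies to the intervals $I$, with witnesses $B$ and with $h/2$ in place of $h$.

For corners it also applies with the two sides exchanged. The family then consists of the partners $J$. The witness supplied by a corner is a third of $3I$ on which $g_J$ averages at least $h/2000$. Each pair of a partner and a witness arises from $O(1)$ corners.

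For corners, use the side for which $s/m\le s'/m'$ after renaming. This affects neither $\ell$ nor (4.10). For plain pieces $s'/m'=1/1024$. In all cases, with $\varepsilon=s'/m'$, we have
$$s\le C\varepsilon m,\qquad\sum_{I\in\mathcal I}N_I\ge cN,\qquad\sum_{I\in\mathcal I}sa_I\ge c\,n\ell\varepsilon,$$
and the union of all the witnesses has $\lesssim\varepsilon n$ points.

By (4.10), $\chi\lesssim\varepsilon^2$. Dividing (4.8) by $\varepsilon$ gives
$$\ell\lesssim1+\frac1\varepsilon\min\Big\{m^{-1/3},\Big(\frac n{mm'}\Big)^{2/5}\Big\}.\tag{4.11}$$
We now compare $\ell$ with each of the three terms of $\Gamma$.

*The term $\kappa$.* We have $n\ell\varepsilon\lesssim\kappa s|\mathcal I|\lesssim\kappa n\varepsilon$, so $\ell\lesssim\kappa$.

*The term $W$.* Let $A$ be the union of the first fifths of the intervals $5I$, $I\in\mathcal I$. Let $K$ be the union of the witnesses. Both sets have $\lesssim\varepsilon n$ points. For $i$ in the first fifth of $5I$ we have $\theta_{i+4s}-\theta_i\ge g_I$. Splitting $A$ and $K$ into sets of size at most $r=\lceil\varepsilon n\rceil$ gives
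$$Nss'h^2\le C\sum_{i\in A}\sum_{k\in K}(\theta_{i+4s,k}-\theta_{ik})^2\lesssim H(r,4s).$$
So $\ell\lesssim pH(r,4s)/n$. Moreover $4sr^2/n^2\le C\varepsilon^3m$, so (4.11) gives $\ell\lesssim1+(n^2/(4sr^2))^{1/3}$. Together these give $\ell\lesssim1+W$.

*The term $n^{3/5}/b$.* For plain pieces, (4.11) already gives $\ell\lesssim1$. For a corner, $g_I\ne0$, so there are $x,x+1\in3I$ with $\theta_x\ne\theta_{x+1}$. Equal rows are consecutive. Hence $[x-b+1,x+b]$ has the same difference $\Delta$ as $[x,x+1]$, and is uncut. As $I$ is shallow, $s\gtrsim b$. The same argument on the other side of the corner gives $s'\gtrsim b$. Therefore $\varepsilon\gtrsim b/\sqrt{mm'}$, and (4.11) gives
$$\ell\lesssim1+n^{2/5}(mm')^{1/10}/b\lesssim1+n^{3/5}/b .$$
This completes the proof of Theorem 2.1. ∎

### 4.7 Proof of Theorem 2.2

(a) Let $w_i=\lceil ki/n\rceil/k$ and $\omega=c/\sqrt{np}$, and put $\theta_{ij}=\frac12+\omega(w_i\mp w_j)$. The minus sign is for tournaments. This matrix lies in $\Theta^{(k)}\cap\Theta_{\rm uni}$, and for $k=n$ it lies in every $\Theta(\alpha,1)$.

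Form a hypercube of hypotheses by choosing, for each $i\le n/2$, whether to exchange $w_i$ and $w_{i+\lceil n/2\rceil}$. These two weights differ by at least $1/3$. Two hypotheses satisfy $\|\theta-\theta'\|^2=2n\omega^2\|w-w'\|^2$. Neighbouring hypotheses have Kullback–Leibler divergence at most $Cnp\omega^2\le1/2$. Assouad's lemma gives a risk of at least $c\omega^2$.

(b) Let $\delta=(np)^{-1/(2\alpha+2)}$, $u=\lceil n\delta\rceil$ and $\varphi(x)=\max(-1,\min(1,x))$. For tournaments take
$$\theta_{ij}=\tfrac12+\tfrac14\delta^\alpha\varphi\big((i-j)/u\big).$$
For graphs replace $i-j$ by $i+j-n-1$. Then $\theta\in\Theta(\alpha,1)$ and $2\le u\le n/2$.

The vector $\theta_{i+u}-\theta_i$ has at most $3u$ nonzero entries. All are at most $\delta^\alpha/4$, and $u+1$ of them equal $\delta^\alpha/4$. So $r_{i+u}-r_i$ is a sum of independent bounded variables with mean at most $C\sqrt{np}$ and variance at least $cnp$. By the Berry–Esseen theorem, it is negative with probability at least $c$.

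On that event, row $i+u$ of the CM estimate is at most row $i$, outside columns $i$ and $i+u$. The squared error in these two rows is then at least $(u-1)\delta^{2\alpha}/32$. Summing over $i\le n-u$ gives a risk of at least $c\delta^{2\alpha+1}$. ∎

## 5 Appendix

### 5.1 Proof of Lemma 4.1

Define $\tilde\theta$ by $\tilde\theta_{\hat\sigma(i)\hat\sigma(j)}=\theta_{ij}$. By (4.2), $\|\tilde\theta-\theta\|\le2\sqrt{\mathcal L}$. Put $A=\hat\theta-\tilde\theta$ and $\Xi=(y-\mathbb Ey)/p$. The projection inequality gives
$$\|A\|^2\le\langle y/\hat p-\tilde\theta,A\rangle\le2|\langle\Xi,A\rangle|+C(\sqrt n+\sqrt{\mathcal L})\|A\|.\tag{5.1}$$

Sort $A$ by $\hat\sigma$, and pad it with zeros so that its side is the next power of two. Since $A$ is a difference of two monotone matrices, its oscillations over the dyadic squares of side $u$ sum to at most $Cn/u$. To see this, telescope along diagonals and count the boundary squares separately.

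Taking differences of averages at successive scales gives an orthogonal decomposition $A=\sum_uA_u$ with $O(\log n)$ terms. Here $A_u$ is bounded by $2$ and is constant on the squares of side $u$. Its *coefficients*, namely $u$ times its values on these squares, have $\ell_1$ norm at most $Cn$ and $\ell_2$ norm $\|A_u\|$.

Consider all matrices $A'$ of this kind with integer coefficients, over all scales and all orderings. There are $e^{O(n\log n)}$ of them. By Bernstein's inequality, with probability at least $1-1/n$ they all satisfy
$$|\langle\Xi,A'\rangle|\le C\|A'\|\sqrt{n\log n/p}+Cn\log n/p .$$
Round the coefficients of $A_u$ towards zero. The remainder is a convex combination of vectors with entries in $\{0,\pm1\}$ and $O(n)$ nonzero entries. So the same bound holds for $A_u$. Summing over $u$ gives
$$|\langle\Xi,A\rangle|\le C\|A\|\sqrt{n(\log n)^2/p}+Cn(\log n)^2/p .$$
With (5.1) this proves the lemma. ∎

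### 5.2 The routine

For each *anchor* $i_0\in G$, start from $N=G$ and make $\lambda^4$ passes, stopping early if $|N|=1$. Each pass has $\lambda$ fresh copies. From all but the last of them it builds a list of unit vectors. With the last copy $c$, it performs the test $(|w|,c)$ for every listed $w$, where $|w|$ is the coordinatewise absolute value. It then deletes from $N$ every $j$ such that
$$\big|\langle|w|,X_j^c-X_{i_0}^c\rangle\big|>6\lambda\quad\text{for some listed }w .$$

To build the list, split $N$ into two halves whose sizes differ by at most one. Consider each half $N'$ and each pair of integers $k,\rho\in[n]$. Put $k_1=\min(k,d)$ and $\tau=\lceil\log_2n\rceil$. For $j\in N'$, let $Y_j^c$ be $X_j^c$ minus the average of $X^c$ over the other half.

For a matrix $B$ with $d^l$ columns and a set $F\subset N'$, define
$$\hat M(B,F)=\frac12\sum_{j\in F}\big(Z_jZ_j'^{\top}+Z_j'Z_j^{\top}\big),\qquad Z_j=B\big(Y_j^{c_1}\otimes\dots\otimes Y_j^{c_l}\big),$$
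where $Z_j'$ is formed like $Z_j$ from $l$ other copies. Define also the score
$$q_B(x_1,\dots,x_l)=\rho^{-2l}\operatorname{tr}\Big[B\Big(\bigotimes_{i=1}^l\big(x_ix_i^\top+\lambda^4\,\mathrm{Id}\big)\Big)B^\top\Big],\qquad\hat q_B(j)=q_B\big(Y_j^{c_1},\dots,Y_j^{c_l}\big).$$
Every matrix, score or family of vectors below is computed from new copies. This takes $O(\tau^2)<\lambda$ copies, because different choices of $(N',k,\rho)$ may share them. The list contains the following vectors, normalized.

1. All differences $X_j^c-X_i^c$ with $i,j\in N$.
2. A top eigenvector of $\hat M(\mathrm{Id},N')$.
3. All vectors $P^\top PY_j^c$ with $j\in N'$, where the rows of $P$ are the top $k_1$ orthonormal eigenvectors of $\hat M(\mathrm{Id},N')$.
4. A top eigenvector of $\hat M(\mathrm{Id},F)$, where $F=\{j\in N':\hat q_{A_\tau}(j)\ge1/4\}$.

In item 4, $A_1=P$ and $A_{l+1}=\Pi_l(A_l\otimes P)$. The rows of $\Pi_l$ are the top $k$ orthonormal eigenvectors of $\hat M(A_l\otimes P,F_l)$, or all of them if there are fewer than $k$, where
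$$F_l=\big\{j\in N':\ \hat q_{A_l}(j)\le\lambda^5k/\rho^2,\ \ \hat q_P(j)\le\lambda^5k_1/\rho^2\big\}.$$
Each $A_l$ has at most $k$ rows, and they are orthonormal. It is never formed explicitly. The vectors $Z_j$ and the matrices inside the scores are computed one tensor factor at a time, in dimension at most $kk_1\le n^2$.

### 5.3 Proof of Proposition 4.1

**The copies.** Fix $i<j$ in $G$ and put $\Delta=\theta_j-\theta_i$. Let $\bar\Delta_D$ and $o_D$ be the average and the oscillation of $\Delta$ on a column cell $D$. Then $\sum_Do_D\le2$, and the variance of $\Delta$ on $D$ is at most $\bar\Delta_Do_D$. Bernstein's inequality also holds for sampling without replacement (Hoeffding, 1963). So w.o.p.
$$\Big|\sum_{k\in D_c}\Delta_k-n_D\bar\Delta_D\Big|\le\lambda\Big(\sqrt{n_D\bar\Delta_Do_D}+o_D\Big).$$

Condition on the earlier rounds, the parts and the active cells. Write $X_j^c=\mu_j^c+\xi_j^c$, where $\mu_j^c$ is the mean. Squaring the last display and summing over the active cells gives
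$$\big\|(\mu_j^c-\mu_i^c)-(\mu_j-\mu_i)\big\|^2\le\min\big\{8\lambda^2,\ \zeta(1+\|\mu_j-\mu_i\|)\big\}.\tag{5.2}$$
The vectors $\mu_j$ increase coordinatewise in $j$, and $\|\mu_j\|\le\sqrt n$.

All coordinates of all the $\xi_j^c$ are independent. Each is a sum of independent centred variables bounded by $1$, with total variance at most $1$. So, for a fixed positive semidefinite matrix $T$, diagonalization gives
$$\|T^{1/2}\xi_j^c\|\le\lambda\sqrt{\operatorname{tr}T}\quad\text{w.o.p.}\tag{5.3}$$

We need two elementary lemmas.

**Lemma 5.1.** Let $(\nu_j)$ be a coordinatewise increasing family of at most $n$ vectors. For $i\le j\le l$,
$$\|\nu_l-\nu_i\|^2\ge\|\nu_l-\nu_j\|^2+\|\nu_j-\nu_i\|^2 .$$
For $\epsilon\le1$, the vectors with norms in $[R,2R]$ can be split into $O(\epsilon^{-2})$ clusters of diameter at most $\epsilon R$. Moreover, $M=\sum_j\nu_j\nu_j^\top$ satisfies $\|M\|_{\rm op}\ge c\operatorname{tr}M/\log n$.

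*Proof.* Increments have nonnegative inner products, which gives the first claim. The second follows by forming consecutive clusters greedily. For the third, the vectors with $\|\nu_j\|^2\ge\operatorname{tr}M/(2n)$ carry at least half of the trace, and their norms lie in $O(\log n)$ ranges $[R,2R]$. Taking $\epsilon=1/2$, some cluster carries a fraction $c/\log n$ of the trace. Evaluate $M$ in the direction of any member of that cluster. ∎

Say that a symmetric matrix $\hat M$ *represents* a family $(f_j)$ *with error* $e$ if $M=\sum_jf_jf_j^\top$ satisfies
$$\tfrac12M-e\,\mathrm{Id}\preceq\hat M\preceq2M+e\,\mathrm{Id}.$$
In that case, let $w$ be a top eigenvector of $\hat M$, and let $x$ be a unit vector orthogonal to its top $k$ eigenvectors. Writing $\operatorname{eig}_i$ for the $i$th largest eigenvalue, we have
$$w^\top Mw\ge\tfrac14\|M\|_{\rm op}-e,\qquad x^\top Mx\le4\operatorname{eig}_{k+1}(M)+4e.\tag{5.4}$$

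**Lemma 5.2.** Let $Z_j,Z_j'$ be at most $2n$ independent random vectors of dimension at most $n^2$, with norms bounded by $n^{O(\tau)}$. Suppose that $\|Z_j\|^2\le R_1$ w.o.p., that
$$\sum_j\|\mathbb EZ_jZ_j^\top\|_{\rm op}\le R_2,\qquad\sum_j\|\mathbb EZ_j-f_j\|^2\le e_0,$$
and that the same holds for the $Z_j'$. Then w.o.p. $\hat M=\frac12\sum_j(Z_jZ_j'^\top+Z_j'Z_j^\top)$ represents $(f_j)$ with error $\lesssim1+e_0+R_1+\sqrt{R_1R_2}$.

*Proof.* We use the matrix Bernstein inequality (Tropp, 2012). If $T_j$ are independent centred symmetric $D\times D$ matrices with $\|T_j\|_{\rm op}\le R$ and $\|\sum_j\mathbb ET_j^2\|_{\rm op}\le\sigma^2$, then
$$\mathbb P\Big(\Big\|\sum_jT_j\Big\|_{\rm op}\ge u\Big)\le2D\exp\Big(-\frac{u^2/2}{\sigma^2+Ru/3}\Big).$$
Replace by zero each vector whose squared norm exceeds $R_1$. This changes $\mathbb E\hat M$ by at most $n^{O(\tau)}e^{-c\lambda}\le1$. The inequality then applies with $R=2R_1$ and $\sigma^2=CR_1R_2$, and gives $\|\hat M-\mathbb E\hat M\|_{\rm op}\lesssim1+R_1+\sqrt{R_1R_2}$ w.o.p. For a unit vector $x$, we have $x^\top(\mathbb E\hat M)x=\sum_j\langle x,\mathbb EZ_j\rangle\langle x,\mathbb EZ_j'\rangle$. This differs from $x^\top Mx$ by at most $\frac12x^\top Mx+Ce_0$. ∎

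Call $i\in N$ *exposed* in a pass if some listed $w$ and some $j\in N$ satisfy
$$|\langle w,\mu_j-\mu_i\rangle|\ge\|\mu_j-\mu_i\|/\lambda+\lambda^2 .$$

**Lemma 5.3.** Suppose that $a\ge\lambda^{C_0}$ and $sa\ge\lambda^{C_0}\Lambda$, and that $G_-\cup G_+\subset N$ at the start of a pass. Then w.o.p. at least half of $N$ is exposed in that pass.

We first deduce the proposition. Take an anchor in $G_-$, and suppose that no test cuts $[\min G_-,\max G_+]$. Then no member of $G_-\cup G_+$ is ever deleted. By (5.2), any two vertices $i<j'$ that remain after a pass satisfy $\langle|w|,\mu_{j'}-\mu_i\rangle\le C\lambda<\lambda^2$ for every listed $w$.

Suppose $i$ is exposed by $w$ and $j>i$, and is not deleted. Every remaining $j'\ge i$ then has $j'<j$ and $\|\mu_j-\mu_{j'}\|\ge\|\mu_j-\mu_i\|/\lambda$. By Lemma 5.1,
$$\|\mu_{j'}-\mu_i\|^2\le(1-\lambda^{-2})\|\mu_j-\mu_i\|^2 .$$
The case $j<i$ is symmetric. So every exposed vertex, deleted or not, lowers
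$$\Phi=\sum_{i\in N}\Big[1+\log\big(1+\|\mu_{\max N}-\mu_i\|^2\big)+\log\big(1+\|\mu_i-\mu_{\min N}\|^2\big)\Big]$$
by at least $\lambda^{-2}/2$, and no term increases. Since $\Phi\le C|N|\log n$, each pass multiplies $\Phi$ by at most $1-\lambda^{-3}$. After $\lambda^4$ passes $\Phi<1$, which is impossible because $N$ is not empty. ∎

### 5.4 Proof of Lemma 5.3

The powers of $\log n$ hidden by $\lesssim$ in this proof do not depend on $C_0$, which is chosen last.

Let $m_0=|N|$, let $\bar\mu$ be the average of the $\mu_j$ over $N$, and put $v=m_0^{-1}\sum_{j\in N}\|\mu_j-\bar\mu\|^2$. Call $i$ *central* if $\|\mu_i-\bar\mu\|^2\le2v$. At least half of $N$ is central. For one of the sets $G_\pm$, all the $\mu_j$ are at distance at least $\sqrt a/2$ from $\bar\mu$. In particular $m_0v\ge sa/4$.

**Case 1: the $\mu_j$, $j\in N$, have diameter greater than $\lambda^3\sqrt d$.** For every $i$ there is a $j$ with $\|\mu_j-\mu_i\|\ge\lambda^3\sqrt d/2$. By (5.2) and (5.3), $X_j^c-X_i^c$ is within $C\lambda\sqrt d$ of $\mu_j-\mu_i$. So item 1 exposes $i$.

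In the remaining cases the diameter is at most $\lambda^3\sqrt d$. For a half $N'$ and $j\in N'$, let $\nu_j$ be $\mu_j$ minus the average of $\mu$ over the other half. That average is within $\sqrt{3v}$ of $\bar\mu$, so $\sum_{N'}\|\nu_j\|^2\le8m_0v$.

Condition on the data of the other half. Then $Y_j^c=\nu_j+\delta_j^c+\xi_j^c$ with $\delta_j^c$ fixed. By (5.2) and Bernstein's inequality for the averaged noise, w.o.p.
$$\delta_j^2:=\max_c\|\delta_j^c\|^2\le C\min\big\{\lambda^2,\ \zeta(1+\sqrt v+\|\nu_j\|)\big\}+C\lambda^2d/m_0 .\tag{5.5}$$
Apply Lemma 5.2 with $R_1\lesssim d$ and $R_2\lesssim m_0(1+v)+d$. For any $F\subset N'$ chosen from earlier copies, w.o.p.
$$\hat M(\mathrm{Id},F)\text{ represents }(\nu_j)_{j\in F}\text{ with error }\lesssim d+\big(\sqrt{dm_0}+\zeta m_0\big)\sqrt{1+v}.\tag{5.6}$$

**Case 2: $v>\lambda^8$.** One of the halves has $\sum_{N'}\|\nu_j\|^2\ge m_0v/2$. The error in (5.6) is $\lesssim\Lambda+\sqrt{\Lambda m_0v}$, so it is at most $m_0v/\lambda^2$ when $C_0$ is large. By Lemma 5.1 and (5.4), the vector $w$ in item 2 has $\sum_{N'}\langle w,\nu_j\rangle^2\ge m_0v/\lambda$. Hence the numbers $\langle w,\mu_j\rangle$, $j\in N$, have variance at least $cv/\lambda$.

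If some central $i$ were not exposed, this variance would be at most
$$\frac1{m_0}\sum_{j\in N}\langle w,\mu_j-\mu_i\rangle^2\le\frac{6v}{\lambda^2}+2\lambda^4<\frac{cv}\lambda ,$$
a contradiction.

**Case 3: $v\le\lambda^8$.** Central vertices have $\mu_i$ within $4\lambda^4$ of the average of either half. It therefore suffices to find a listed $w$ and a $j\in N'$ with
$$\|\nu_j\|\ge\lambda^5/2,\qquad|\langle w,\nu_j\rangle|\ge\|\nu_j\|/\sqrt\lambda .\tag{5.7}$$
In this case $m_0\ge sa/(4\lambda^8)\ge d$, so $\delta_j\le C\lambda$. The error in (5.6) is $\lesssim\Lambda$.

*Choice of $N'$, $\rho$ and $k$.* Call $j$ *outlying* if $\|\nu_j\|\ge\lambda^5$. Let $\mathcal E$ be the sum of $\|\nu_j\|^2$ over the outlying $j\in N'$. One of the halves contains at least $s/2$ vertices with $\|\nu_j\|\ge\sqrt a/4$. For that half,
$$\lambda^{C_0}\Lambda/32\le\mathcal E\le8\lambda^8m_0 .$$

By Lemma 5.1, the outlying vertices split into $O(\lambda^2\log n)\le\lambda^3$ clusters, each of diameter at most $1/\lambda$ times the norm of any of its members. Take a cluster $\mathcal C$ with $\sum_{\mathcal C}\|\nu_j\|^2\ge\mathcal E/\lambda^3$. Let $\rho\ge\lambda^5$ be the ceiling of the largest norm in $\mathcal C$, and put $\phi_j=\nu_j/\rho$. Then $1-2/\lambda\le\|\phi_j\|\le1$ on $\mathcal C$.

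Let $k$ be an even integer between $\lambda^{10}\sqrt{m_0/\mathcal E}$ and twice that number. Then $\lambda^5\le k\le n$. Since $\mathcal E\ge\Lambda$, the last term in the definition of $\Lambda$ gives
$$kk_1m_0\lesssim\min\big\{m^2/\mathcal E,\ m^{3/2}d/\sqrt{\mathcal E}\big\}\le\Lambda^2 .\tag{5.8}$$

*A projection preserves the cluster.* Let $(f_j)$ be indexed by a subset of $N'$ that contains $\mathcal C$. Suppose that

(i) $\|f_j-f_i\|\le\tau\|\nu_j-\nu_i\|$ whenever $\|\nu_i\|,\|\nu_j\|\le\rho$;

(ii) $\|f_j\|^2\le2k\lambda^{-5}\|\nu_j\|^2$ for outlying $j$;

(iii) $\hat M$ represents $(f_j)$ with error $\lesssim\Lambda$.

We claim that, for each $j\in\mathcal C$, projection onto the top $k$ eigenvectors of $\hat M$ lowers $\|f_j\|^2$ by at most $\rho^2/\lambda$.

Split the vertices that are not outlying into at most $k/2$ consecutive groups of size at most $\lceil2m_0/k\rceil$. By Lemma 5.1, the squared diameters of these groups sum to at most $4\lambda^{10}$. Take one $f_j$ from each group. The sum of the squared distances of all the $f_j$ from the span of these representatives is at most
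$$\frac{2m_0}k\cdot4\tau^2\lambda^{10}+2k\lambda^{-5}\mathcal E .$$
Dividing by $k/2$ gives $\operatorname{eig}_{k+1}(\sum_jf_jf_j^\top)\le5\mathcal E/\lambda^5$.

Let $x$ be a unit vector orthogonal to the retained eigenvectors. By (5.4), $\sum_{\mathcal C}\langle x,f_j\rangle^2\le C\mathcal E/\lambda^5$. Since $|\mathcal C|\rho^2\ge\mathcal E/\lambda^3$, some $j\in\mathcal C$ has $|\langle x,f_j\rangle|\le C\rho/\lambda$. By (i), every $j\in\mathcal C$ then has $|\langle x,f_j\rangle|\le C\tau\rho/\lambda\le\rho/\sqrt\lambda$. This proves the claim.

Taking $f_j=\nu_j$ gives $\|P\phi_j\|^2\ge1-5/\lambda$ on $\mathcal C$. Also $\|PY_j^c-P\nu_j\|\le C\lambda\sqrt{k_1}$ w.o.p. So if $\rho^2>\lambda^3k_1$, item 3 gives (5.7). Assume from now on that $\rho^2\le\lambda^3k_1$.

*The scores.* Write $q_B(j)=q_B(\nu_j,\dots,\nu_j)$. As a function of one argument $x$, a score has the form $x^\top Tx+\lambda^4\operatorname{tr}T$, where $T\succeq0$ depends only on the other arguments. By (5.3), adding $\delta_j^c$ or $\delta_j^c+\xi_j^c$ to that argument changes the square root of the score by a factor $1+O(1/\lambda)$, w.o.p. Changing the arguments one at a time gives
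$$\tfrac12q_B(j)\le\hat q_B(j)\le2q_B(j)\qquad\text{for every }j\in N',\tag{5.9}$$
however large $\nu_j$ is.

If $\|\phi_j\|\le1$, then
$$q_{A_l}(j)\le1+k\big[(1+\lambda^4/\rho^2)^l-1\big]\le1+2\tau\lambda^4k/\rho^2 ,$$
and the same holds for $P$ with $k_1$ in place of $k$. As $\rho^2\le\lambda^3k_1$, every such $j$ belongs to $F_l$. In particular $\mathcal C\subset F_l$. Conversely, every $j\in F_l$ satisfies
$$q_{A_l}(j)\le2\lambda^5k/\rho^2,\qquad q_P(j)\le2\lambda^5k_1/\rho^2 .\tag{5.10}$$

*The tensor steps.* For $l<\tau$ and $j\in F_l$, put $f_j=(A_l\phi_j^{\otimes l})\otimes P\nu_j$. Condition (i) holds because $x\mapsto x^{\otimes(l+1)}$ is $(l+1)$-Lipschitz on the unit ball. Condition (ii) follows from (5.10) and $\rho\ge\lambda^5$.

We verify (iii) for $\rho^{-2l}\hat M(A_l\otimes P,F_l)$. Divide $Z_j$ and $Z_j'$ by $\rho^l$, and check the three inputs of Lemma 5.2.

- **Norms.** By (5.9) and (5.10), w.o.p. $\|Z_j\|^2\le2\rho^2q_{A_l}(j)q_P(j)$. So $R_1\lesssim kk_1\lesssim m_0$.

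- **Second moments.** The vector $Z_j$ is a tensor product of two independent factors. The second moment matrix of the last factor, $PY_j^c$, has norm at most $C(\|\nu_j\|^2+\lambda^2)$. That of the first factor has norm at most $(((\rho+C\lambda)^2+1)/\rho^2)^l\le2$ if $\|\nu_j\|\le\rho$, and norm $\lesssim k$ in general, by (5.9) and (5.10). So $R_2\lesssim m_0+k\mathcal E\lesssim m_0$.

- **Means.** Replace the arguments $\nu_j+\delta_j^c$ by $\nu_j$ one at a time. If $\|\nu_j\|\le\rho$, this gives $\|\mathbb EZ_j-f_j\|\le C\tau\delta_j$. By (5.5), these vertices contribute $\lesssim\zeta m_0+d$ to $e_0$.

  For any other $j\in F_l$, one replacement changes the vector by at most $\rho\,\delta_j\sqrt{\operatorname{tr}T}$, with $T$ as in the discussion of the scores. Here $\operatorname{tr}T\le2\lambda^{-4}q_{A_l}(j)q_P(j)$. So $\|\mathbb EZ_j-f_j\|^2\lesssim k^2\delta_j^2\lesssim k^2(\zeta+d/m_0)\|\nu_j\|^2$. These vertices are outlying and $k^2\mathcal E\lesssim m_0$, so they also contribute $\lesssim\zeta m_0+d$.

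By (5.8), the error in Lemma 5.2 is $\lesssim\zeta m_0+d+\sqrt{kk_1m_0}\lesssim\Lambda$. This is (iii). The claim now gives, for $j\in\mathcal C$,
$$\|A_{l+1}\phi_j^{\otimes(l+1)}\|^2\ge\|A_l\phi_j^{\otimes l}\|^2\,\|P\phi_j\|^2-1/\lambda .$$
By induction, $q_{A_\tau}(j)\ge\|A_\tau\phi_j^{\otimes\tau}\|^2\ge1-6\tau/\lambda\ge3/4$ on $\mathcal C$.

*Conclusion.* If $\|\nu_j\|\le\rho/2$, then $q_{A_\tau}(j)\le k(1/4+\lambda^4/\rho^2)^\tau\le n3^{-\tau}<1/8$. By (5.9), the set $F$ in item 4 therefore contains $\mathcal C$, and it contains only vertices with $\|\nu_j\|>\rho/2\ge\lambda^5/2$.

In particular $\sum_F\|\nu_j\|^2\ge\mathcal E/\lambda^3$, which exceeds $\lambda$ times the error in (5.6) when $C_0$ is large. By Lemma 5.1 and (5.4), the vector $w$ in item 4 satisfies
$$\sum_{j\in F}\langle w,\nu_j\rangle^2\ge\frac1\lambda\sum_{j\in F}\|\nu_j\|^2 .$$
So some $j\in F$ satisfies (5.7), and the lemma is proved. ∎
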